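# THE MAXIMUM DEVIATION OF THE MAXIMUM LIKELIHOOD ESTIMATOR FOR DISTRIBUTIONS WITH MONOTONE FAILURE RATE

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Suppose that a distribution $F$ is known to have increasing failure rate (IFR). Marshall and Proschan [16] proposed to use this knowledge by replacing the empirical distribution $F_n$ with Grenander's maximum likelihood estimator $\hat F_n$ [10]. They proved that $\hat F_n$ is consistent, and that its failure rate improves on the unrestricted estimate in a mean square sense. We ask whether the replacement is safe for $F$ itself. Is $\hat F_n$, at least for large $n$, as close to $F$ in the supremum norm as $F_n$ is?

It need not be. The empirical distribution satisfies $P\{\sqrt n\|F_n-F\|>t\}\le 2e^{-2t^2}$ [8], [17]. We show that over the continuous IFR distributions, for $t_0\le t\le n^{1/5}$,

$$\sup_F P\{\sqrt n\,\|\hat F_n-F\|>t\}=\exp\{-2t^2+\kappa t^{2/3}+O(t^{1/2}\log t)\},$$

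where $t_0$ is an absolute constant and $\kappa>1/3$ is given by a formula involving the Brownian bridge. Thus the classical exponent is retained, but the classical inequality fails whatever constant replaces the factor 2. A cruder bound, $2e^{-t^2/60}$, holds for all $n\ge2$ and all $t>0$. We also show that for every nontrivial increasing, left-continuous loss of at most exponential growth, there is a fixed IFR distribution at which $\hat F_n$ has larger asymptotic risk than $F_n$. Hence $\hat F_n$ is not asymptotically minimax. The same results hold for decreasing failure rate when the origin is known.

Earlier work suggests the opposite answer. For concave $F$, the maximum likelihood estimator is never farther from $F$ than $F_n$ is (Marshall [15]), and it is asymptotically minimax (Kiefer and Wolfowitz [12]). In the IFR class $F_n$ is asymptotically minimax (Millar [18]). Wang [20] extended this, under restrictions on $F$, to the estimator obtained from the convex minorant of the empirical cumulative hazard, by showing that the two are asymptotically equivalent; see also Durot and Lopuhaä [7]. Versions of Marshall's inequality, and counterexamples, for convex and log-concave densities are in [5], [6], [13]. The pointwise limit law of the estimated failure rate is due to Prakasa Rao [19]. Brownian concave majorants are known to govern Grenander's density estimator on flat pieces [3], [11], and flat pieces are the source of the effect found here. We know of no earlier deviation bound for $\hat F_n$ that is uniform over the IFR class.

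**2. Properties of the estimator, and formulation of the problem.** Monotonicity is understood in the weak sense. The letters $C,c$ denote positive constants which may change from line to line. We write $\underline f_I$ for the greatest convex minorant of $f$ on an interval $I$, and $\underline f_v$ when $I=[0,v]$.

Let $\mathfrak F$ be the class of continuous distributions $F$ for which $R=-\log(1-F)$ is convex on the support. The failure rate $r=R'$ is then positive and increasing inside the support. Let $X_1<\dots<X_n$, $n\ge2$, be an ordered sample from $F$. The estimator $\hat r_n$ of [16], (3.6), vanishes to the left of $X_1$, and on $[X_i,X_{i+1})$ it equals

$$\min_{l>i}\ \max_{j\le i}\ (l-j)\Big/\sum_{m=j}^{l-1}(n-m)(X_{m+1}-X_m).$$

One sets $\hat F_n(x)=1-\exp(-\int_{-\infty}^x\hat r_n)$ for $x<X_n$, and $\hat F_n(X_n)=1$. Call $X_n$ and the jump points of $\hat r_n$ *knots*. Since $\hat r_n$ is the slope of the convex minorant of a cumulative sum diagram ([2], Chapter 1),

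$$n\int_{-\infty}^{X_j}\hat r_n(1-F_n)\,dx\le j-1,\quad\text{with equality if }X_j\text{ is a knot}.\tag{2.1}$$

Our object is

$$\Psi_n(t)=\sup_{F\in\mathfrak F}P\{\sqrt n\,\|\hat F_n-F\|>t\}.$$

No inequality of Marshall's type is available to bound it. Take $F$ exponential and $X_i=F^{-1}(i/n)$ for $i<n$, and let $X_n\to\infty$. Then $\|F_n-F\|\le1/n$, whereas $\hat r_n\to0$ and $\|\hat F_n-F\|\to1$.

We change the time scale to

$$v=v(x)=\int_{-\infty}^x r(1-F_n),\qquad 0\le v\le T=v(X_n).$$

The numbers $\xi_j=nv(X_j)$ have increments $(n-j)[R(X_{j+1})-R(X_j)]$, where $R(X_0)=0$. These are independent standard exponential variables, as in the consistency proof of [16]. So $\xi_1,\dots,\xi_n$ are the first $n$ points of a unit Poisson process $N$, which we take to be left-continuous. Put $M(v)=N(nv)/n-v$ for $v\ge0$. For $v=v(x)\le T$ put

$$S(v)=1-F(x),\qquad \hat S(v)=1-\hat F_n(x-),\qquad Q(v)=1-F_n(x-)=1-v-M(v),$$

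$$\hat M(v)=\int_{-\infty}^x(\hat r_n-r)(1-F_n),\qquad D=M-\hat M.$$

The knots divide $[0,T]$ into intervals, which we call *blocks*.

LEMMA 2.1. *The function $\hat M$ is continuous, and is concave on each block. If $v=(1-\theta)a+\theta b$ lies in the block $[a,b]$, then*

$$0\le D(v)\le M(v)-(1-\theta)M(a)-\theta M(b).\tag{2.2}$$

*Moreover,*

$$S-Q=M-S\int_0^vM\,d(1/S),\qquad \hat S-Q=D-\hat S\int_0^vD\,d(1/\hat S),\tag{2.3}$$

$$\log\frac{S(v)}{\hat S(v)}=\int_0^v\frac{d\hat M}{Q}\le\int_0^v\frac{d\underline M_v}{Q}.\tag{2.4}$$

PROOF. The slope of $\hat M$ is $\hat r_n/r-1$, which decreases on each block. By (2.1), $D\ge0$, with equality at the ends of the blocks. This gives (2.2).

The function $Q+M=1-\int^x r(1-F_n)$ is absolutely continuous in $x$, and $(Q+M)/S$ has derivative $rM/S$. Integration gives the first identity in (2.3). The second follows in the same way from $Q+D=1-\int^x\hat r_n(1-F_n)$.

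The equality in (2.4) is immediate. On the part of a block lying in $[0,v]$, $\hat M'$ decreases and $1/Q$ increases. By Chebyshev's integral inequality, replacing $\hat M$ there by its chord increases the integral. So does raising the end of the last chord from $\hat M(v)$ to $M(v)$. The result is a polygon inscribed in the graph of $M$. It lies above $\underline M_v$ and has the same end values, so integration by parts proves the inequality.‖

The measures $S(v)\,d(1/S)$ and $\hat S(v)\,d(1/\hat S)$ on $[0,v]$ have masses $1-S(v)$ and $1-\hat S(v)$. Let $\Omega$ be the oscillation of $M$ on $[0,T]$. Since $M(0)=0$, (2.2) and (2.3) give

$$|S-Q|\le\Omega,\qquad|\hat S-Q|\le\Omega.\tag{2.5}$$

**3. Derivation of the constant.** Let $W$ be Brownian motion and $k_v(w)=(1-v)/(1-w)$. Then $B(v)=\int_0^vk_v\,dW$ is a Brownian bridge. Inequality (2.4) leads us to study

$$U(v)=\int_0^vk_v\,d\underline W_v.$$

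Let $A=-\int_0^1\underline B_1$ be the area enclosed by the convex minorant of the bridge, and define

$$\Phi(L)=\log E\exp(L^{3/2}A)-L^3/24,\qquad \gamma=\sup_{L>0}\frac{\Phi(L)}{L},\qquad \kappa=3(2-2^{2/3})\gamma.\tag{3.1}$$

Comparison with a triangle gives $A\ge\frac12\max(-B)$. Since $P\{\max(-B)>y\}=e^{-2y^2}$,

$$EA\ge(\pi/32)^{1/2},\qquad EA^2\ge1/8.\tag{3.2}$$

Jensen's inequality at $L=1$ now gives $\gamma>0.27$, and so $\kappa>1/3$.

For $h$ continuous and increasing on an interval $I\subset[0,1]$, put

$$J(h,I)=\int_Ih\,d\underline W_I,\qquad\Lambda(h,I)=\log Ee^{J(h,I)}-\tfrac12\int_Ih^2.$$

Let $\bar h_I$ be the mean of $h$ on $I$, let $W(I)$ be the increment of $W$, and let $l_I$ be the chord of $W$ over $I$. Integration by parts gives

$$J(h,I)=\bar h_IW(I)+A(h,I),\qquad A(h,I)=\int_I(l_I-\underline W_I)\,dh\ge0.\tag{3.3}$$

The two terms are independent, so that

$$\Lambda(h,I)=\log Ee^{A(h,I)}-\tfrac12\int_I(h-\bar h_I)^2.\tag{3.4}$$

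If $h$ is linear with slope $\rho$, Brownian scaling gives $\Lambda(h,I)=\Phi(\rho^{2/3}|I|)$.

LEMMA 3.1. *Let $I$ be divided into intervals $I_1,\dots,I_m$, and let $h$ increase by at most $\lambda$ on $I$, where $\lambda\ge2$. Then $J(h,I)\ge\sum J(h,I_j)$, $\Lambda(h,I)\ge0$, and*

$$0\le\Lambda(h,I)-\sum\Lambda(h,I_j)\le Cm\log(\lambda+m).$$

PROOF. Replacing $\underline W_I$ by a larger function with the same end values decreases $\int h\,d\underline W_I$. Using $W$ itself gives $\Lambda\ge0$. Using the minorants on the separate $I_j$ gives $J(h,I)\ge\sum J(h,I_j)$, and the left inequality follows by independence. In particular $\Lambda(h,I)$ increases with $I$.

For the right inequality, take a grid of $\nu\le\lambda^2+m+2$ points which has mesh at most $\lambda^{-2}$ and contains the ends of the $I_j$. Let $W^\circ$ interpolate $W$ linearly on this grid, and let $J^\circ$ be the corresponding functional. On an interval with ends in the grid we have $\underline W\le\underline{W}^\circ\le\underline W+\|W-W^\circ\|$, and hence

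$$J^\circ\le J\le J^\circ+\lambda\|W-W^\circ\|.$$

The process $W-W^\circ$ consists of bridges independent of $W^\circ$. Summing over the cells of the grid gives $E\exp(\lambda\|W-W^\circ\|)\le C\nu$.

The minorant of $W^\circ$ on $I$ is a polygon with vertices in the grid. For each $I_j$ that contains a vertex, record the first and last such vertices, $a_j\le b_j$. There are at most $(\nu^2+1)^m$ possible records. For the record that occurs,

$$J^\circ(h,I)=\sum_jJ^\circ(h,[a_j,b_j])+\sum_{I'}\bar h_{I'}W(I'),$$

where $I'$ runs over the gaps between the intervals $[a_j,b_j]$. Now fix a possible record, and regard the right side as a function of an unrestricted path $W$. Its terms are independent, so its exponential has expectation at most $\exp\{\frac12\int_Ih^2+\sum\Lambda(h,I_j)\}$. Summing over the records completes the proof.‖

LEMMA 3.2. *The constant $\gamma$ is finite. Fix $\eta>0$, and let $0<v\le1-\eta$, $t\ge2$ and $t\le\lambda\le20t$. Divide $[0,v]$ into $m=\lceil t^{1/2}\rceil$ equal intervals $I_j$. Then both $\sum\Lambda(\lambda k_v,I_j)$ and $\Lambda(\lambda k_v,[0,v])$ are, uniformly, equal to*

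$$\gamma\varphi(v)\lambda^{2/3}+O(t^{1/2}\log t),\qquad\varphi(v)=\int_0^v(k_v')^{2/3}=3[(1-v)^{1/3}-(1-v)^{2/3}].$$

PROOF. By Lemma 3.1, $\Phi$ is nonnegative and superadditive, so $\Phi(L)/L\to\gamma$ as $L\to\infty$. The same lemma gives $\Phi(2L)\le2\Phi(L)+C\log L$ for $L\ge2$. Iterating this, we obtain $\gamma\le[\Phi(L)+C\log L]/L$. Thus $\gamma<\infty$, and for all $L>0$,

$$\gamma L-C\log(2+L)\le\Phi(L)\le\gamma L.$$

Let $\rho_-\le\rho_+$ be the extreme slopes of $\lambda k_v$ on $I_j$, and put $L_\pm=\rho_\pm^{2/3}|I_j|$. The slopes are of order $t$ and differ by $O(t/m)$. Hence $L_+^3-L_-^3=O(t^2m^{-4})=O(1)$, and $L_\pm=\int_{I_j}(\lambda k_v')^{2/3}+O(1)$. Both $A(h,I)$ and $\int_I(h-\bar h_I)^2$ increase with $h'$, so (3.4) gives

$$\Phi(L_-)-O(1)\le\Lambda(\lambda k_v,I_j)\le\Phi(L_+)+O(1).$$

Sum over $j$ and apply Lemma 3.1.‖

Note that $\kappa=4^{2/3}\varphi(\frac12)\gamma$.

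LEMMA 3.3. *Fix $\eta>0$. For all large $t$,*

$$\log P\{U(v)>t\}\le-2t^2+\kappa t^{2/3}+Ct^{1/2}\log t\qquad(v\le1-\eta),\tag{3.5}$$

$$\log P\{U(v)>t\}\ge-2t^2+\kappa t^{2/3}-Ct^{1/2}\log t\qquad(|v-\tfrac12|\le1/t).\tag{3.6}$$

PROOF. Put $\sigma^2=\int_0^vk_v^2=v(1-v)$. Markov's inequality for $e^{4tU(v)}$ bounds the left side of (3.5) by

$$-2t^2-8t^2(v-\tfrac12)^2+\gamma\varphi(v)(4t)^{2/3}+O(t^{1/2}\log t).$$

Since $\varphi(v)\le\varphi(\frac12)+C|v-\frac12|$, (3.5) follows.

For (3.6), take the intervals $I_j$ of Lemma 3.2. By Lemma 3.1 and (3.3), $U(v)\ge G+A^*$. Here $A^*=\sum A(k_v,I_j)\ge0$, and $G$ is an independent centered normal variable with variance $\tau^2=\sigma^2-O(1/t)$. Put $\lambda=t/\tau^2=4t+O(1)$. By (3.4),

$$\log Ee^{\mu A^*}=\sum\Lambda(\mu k_v,I_j)+\tfrac12\mu^2(\sigma^2-\tau^2).$$

For $\mu=2\lambda$ this is $O(t)$. Hence, for a sufficiently large constant $K$,

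$$E[e^{\lambda A^*};A^*>K]\le e^{-\lambda K}Ee^{2\lambda A^*}\le\tfrac12\le\tfrac12Ee^{\lambda A^*}.$$

The usual lower bound for the normal tail now gives

$$P\{G+A^*>t\}\ge\frac ct\,E[e^{-(t-A^*)^2/2\tau^2};A^*\le K]\ge\frac{c}{t}\,e^{-\lambda^2\tau^2/2}Ee^{\lambda A^*}.$$

The logarithm of the right side is $-\lambda t+\frac12\lambda^2\sigma^2+\sum\Lambda(\lambda k_v,I_j)-O(\log t)$. Finally, $-\lambda t+\frac12\lambda^2\sigma^2\ge-t^2/2\sigma^2=-2t^2-O(1)$, and Lemma 3.2 applies to the sum.‖

**4. Deviation probabilities.** We begin with a bound that needs no restriction on $t$.

THEOREM 4.1. *For all $n\ge2$ and $t>0$, $\Psi_n(t)\le2e^{-t^2/60}$.*

PROOF. By (2.5), $|\hat F_n-F|\le2\Omega$ to the left of $X_n$. From $X_n$ on, the error is at most $S(T)\le1/n+\Omega\le2\Omega$. Also $n\Omega\le1+2\max_{j\le n}|\xi_j-j|$. We may assume $4\le t\le\sqrt n$, since the assertion is trivial otherwise. Then $\sqrt n\|\hat F_n-F\|>t$ implies $\max|\xi_j-j|>y$, where $y=t\sqrt n/5\le n/5$. By the maximal form of Bernstein's inequality, this has probability at most $2\exp\{-y^2/[2(n+y)]\}\le2e^{-t^2/60}$.‖

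Let $F^*$ be the distribution with failure rate 1 on $[0,\log2)$ and 2 on $[\log2,\infty)$.

THEOREM 4.2. *There are absolute constants $t_0$ and $C$ such that, for $t_0\le t\le n^{1/5}$,*

$$|\log\Psi_n(t)+2t^2-\kappa t^{2/3}|\le Ct^{1/2}\log t.$$

*The same holds with $\Psi_n(t)$ replaced by the probability, under $F^*$, that $\sqrt n\,[\hat F_n(\log2)-\frac12]>t$.*

PROOF. Put $\delta=t/\sqrt n$. Then $\delta\le t^{-3/2}$, $\sqrt n\,\delta^2\le t^{-1/2}$, and $\sqrt{n/t}\ge\max(t^2,n^{2/5})$. All constants below are independent of $F$.

By the theorem of Komlós, Major and Tusnády ([14]; [9], Chapter 7, Section 5), there is a Brownian motion $W$ such that, for all $y>0$,

$$P\Big\{\sup_{[0,2]}|nM-\sqrt n\,W|>C\log n+y\Big\}\le Ce^{-cy}.\tag{4.1}$$

Let $\mathcal E$ be the event that, for all $w,w'\in[0,2]$,

(a) $|\sqrt nM(w)-W(w)|\le Kt^{-1/2}$,

(b) $|W(w)-W(w')|\le Kt|w-w'|^{1/3}$,

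(c) $|M(w)-M(w')|\le\frac13|w-w'|+K(nt)^{-1/2}$.

For a large constant $K$ we have $P(\mathcal E^c)\le Ce^{-3t^2}$. For (a) this follows from (4.1), and for (b) from the Gaussian tail of the Hölder norm of $W$. For (c), apply the exponential maximal inequality to $N(s)-4s/3$ and $2s/3-N(s)$, starting from each integer $s\le2n$. The probability that (c) fails is then at most $Cn\exp(-cK\sqrt{n/t})$.

On $\mathcal E$ we have $M=O(\delta)$ on $[0,2]$, and so $T=1+O(\delta)$. By (2.5), each of $Q,S,\hat S$ equals $1-v+O(\delta)$. The pathwise estimates below are made on $\mathcal E$.

*The right tail of $F$.* Let $\epsilon$ be small. In this step $C$ does not depend on $\epsilon$, and $t_0$ is chosen after $\epsilon$. By (a) and (b), the oscillation of $M$ on $[1-\epsilon^3,T]$ is at most $C\epsilon\delta$. Let $v\ge1-\epsilon^4$ lie in the block $[a,b]$. Either $a\ge1-\epsilon^3$, or $1-\theta=(b-v)/(b-a)\le C\epsilon$. In both cases (2.2) gives $D(v)\le C\epsilon\delta$.

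If $v\ge1-\epsilon^5$, each of the measures in (2.3) has total mass at least $1-C\epsilon$ and puts mass at most $C\epsilon$ on $[0,1-\epsilon^4]$. Hence $|S-Q|$ and $|\hat S-Q|$ are at most $C\epsilon\delta$. Fix $\epsilon$ so that this is at most $\delta/4$, and put $\eta=\epsilon^5$. Then $|\hat F_n-F|<\delta$ for $v\ge1-\eta$. The same is true from $X_n$ on, since $S(T)\le1/n+\delta/4$. It remains to consider $v\le1-\eta$.

*Overestimation of $F$.* Since $\log(S/\hat S)=O(\delta)$,

$$S-\hat S=(1-v)\int_0^v\frac{d\hat M}{Q}+O(\delta^2).\tag{4.2}$$

The convex function $\underline M_v$ has total variation $O(\delta)$, and $(1-v)/Q=k_v+O(\delta)$. Integrating by parts and using (a), we find

$$\sqrt n\,(1-v)\int_0^v\frac{d\underline M_v}{Q}=\sqrt n\int_0^vk_v\,d\underline M_v+O(t^{-1/2})=U(v)+O(t^{-1/2}).\tag{4.3}$$

Thus, by (2.4), $\sqrt n(S-\hat S)\le U(v)+Ct^{-1/2}$. Now

$$U(v)=W(v)-\int_0^1\underline W_v(vs)\,\frac{v(1-v)}{(1-vs)^2}\,ds,$$

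and $s\mapsto\underline W_v(vs)$ is the convex minorant of $s\mapsto W(vs)$. So (b) gives $|U(v)-U(v')|\le Ct|v-v'|^{1/3}$. We may therefore restrict $v$ to a grid of $O(t^5)$ points, at the cost of another $O(t^{-1/2})$. By (3.5), the probability that $\mathcal E$ occurs and $S-\hat S>\delta$ for some $v\le1-\eta$ is at most

$$\exp\{-2t^2+\kappa t^{2/3}+Ct^{1/2}\log t\}.$$

*Underestimation of $F$.* Let $v=(1-\theta)a+\theta b$ lie in the block $[a,b]$. By (2.2) and (2.3),

$$\hat S-S\le S\int_0^vM\,d(1/S)-(1-\theta)M(a)-\theta M(b).$$

The measure $S(v)\,d(1/S)$ has density $S(v)/[S(w)Q(w)]=k_v'(w)+O(\delta)$. Hence $\sqrt n(\hat S-S)\le V+Ct^{-1/2}$, where

$$V=V(a,b,\theta)=-B(v)+(1-\theta)[W(v)-W(a)]-\theta[W(b)-W(v)].$$

Consider fixed parameters with $0\le a\le b\le1+C\delta$ and $v\le1-\eta$. Put $s=1-v$ and $q=s/(1-a)$, so that $s\le q\le1$. Then $V$ is centered normal with variance

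$$s(1-s)-2(1-\theta)\int_a^vk_v+(1-\theta)(v-a)=s(1-s)+\frac{1-\theta}{q}\,s\,g(q),$$

where $g(q)=1-q+2q\log q$. Since $b\le1+C\delta$, we have $1-\theta\le q(1+C\delta)$. Since $g$ is convex and $g(1)=0$, we have $g(q)\le\max\{g(s),0\}$. Furthermore,

$$s(1-s)+sg(s)=2s(1-s+s\log s)\le4s(1-\sqrt s)^2\le\tfrac14.$$

The first inequality here says that $z^2-4z+3+2\log z\ge0$ for $z=s^{-1/2}\ge1$, which follows by differentiation. So $\operatorname{Var}V\le\frac14+C\delta$.

By (b), we may restrict $(a,b,\theta)$ to $O(t^{15})$ points of the parameter set, at a cost of $O(t^{-1/2})$. As $t^2\delta\le t^{1/2}$, the probability that $\mathcal E$ occurs and $\hat S-S>\delta$ for some $v\le1-\eta$ is at most $\exp\{-2t^2+Ct^{1/2}\}$. This completes the upper bound.

*The lower bound.* Take $F=F^*$ and $v_0=v(\log2)$. Since $S(v_0)=\frac12$, we have $|v_0-\frac12|\le C_1\delta$ for a constant $C_1$. Let $[a,b]$ be a block containing $v_0$, and let $\rho$ be the value of $\hat r_n$ on it. Then $\hat M$ has slope $\rho-1$ on $[a,v_0]$ and $\rho/2-1$ on $[v_0,b]$. Hence

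$$D(v_0)\le M(v_0)-M(a)-\tfrac13(v_0-a)\quad\text{if }\rho\ge\tfrac43,$$

$$D(v_0)\le M(v_0)-M(b)-\tfrac13(b-v_0)\quad\text{if }\rho\le\tfrac43.$$

In either case (c) gives $\sqrt nD(v_0)\le Kt^{-1/2}$.

On $[0,v_0]$ the slope $\hat r_n-1$ of $\hat M$ increases. So $\hat M$ is a convex minorant of $M$ there, and $\hat M\le\underline M_{v_0}$. Integration by parts gives

$$\int_0^{v_0}\frac{d\hat M}{Q}\ge\int_0^{v_0}\frac{d\underline M_{v_0}}{Q}-\frac{D(v_0)}{Q(v_0)}.$$

With (4.2) and (4.3), this yields

$$\sqrt n\,[\hat F_n(\log2)-\tfrac12]\ge U(v_0)-Ct^{-1/2}.$$

The point $v_0$ is random, so we compare it with $v_1=\frac12-C_1\delta$. By Lemma 3.1 and (3.3),

$$U(v_0)\ge\frac{1-v_0}{1-v_1}\,U(v_1)-\sup_{0\le w\le2C_1\delta}|W(v_1+w)-W(v_1)|.$$

The ratio is $1-O(\delta)$. The supremum is independent of $U(v_1)$, and with probability at least $\frac12$ it is at most $C\sqrt\delta\le Ct^{-1/2}$. The probability in question is therefore at least

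$$\tfrac12P\{U(v_1)>t+Ct^{-1/2}\}-P(\mathcal E^c),$$

and (3.6) completes the proof.‖

COROLLARY 4.3. *There is no constant $C$ such that $P\{\sqrt n\|\hat F_n-F\|>t\}\le Ce^{-2t^2}$ for all $n$ and $t$, even for the single distribution $F=F^*$.*

The proof shows that the term $\kappa t^{2/3}$ comes from one side only: the estimator overstates the probability of failure at the end of a stretch of constant failure rate.

**5. Comparison between $F_n$ and $\hat F_n$.** Theorem 4.2 concerns large $t$. We now show that $\hat F_n$ can be inferior at any fixed level, and in expectation.

Let $\ell\ge0$ be increasing and left-continuous on $[0,\infty)$, not constant on $(0,\infty)$, and bounded by $Ce^{Ct}$. Examples are positive powers of $t$ and the indicator of $(t_1,\infty)$ for any $t_1>0$. The risk $E\ell(\sqrt n\|F_n-F\|)$ is the same for all continuous $F$, and by the inequality of [8] it converges to $E\ell(\|B\|)$. For $0<p<\frac12$, put $x_p=-\log(1-p)$, and let $F^p$ have failure rate $1+(x-x_p)_+$ on $[0,\infty)$.

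THEOREM 5.1. *There is a constant $c>0$, depending on $\ell$, such that for all sufficiently small $p$, when sampling from $F^p$,*

$$\liminf_{n\to\infty}E\ell(\sqrt n\,\|\hat F_n-F^p\|)\ge E\ell(\|B\|)+cp^3.$$

*In particular, $\hat F_n$ is not asymptotically minimax in $\mathfrak F$ for the loss $\ell$.*

PROOF. First fix $p$ and a small $\eta>0$, and let $n\to\infty$. By (4.1), $\sqrt nM-W\to0$ uniformly in probability. By (2.5), $S$ and $\hat S$ tend uniformly to $1-v$. In particular $v_p=v(x_p)\to p$.

Let $0<\epsilon<\eta$, and suppose that some $v\in[v_p,1-\eta]$ is at distance at least $\epsilon$ from both ends of its block. The function $\hat M$ is concave on the block and has oscillation at most $\Omega$. So its slope $\hat r_n/r-1$ is $O(\Omega/\epsilon)$ at both $v$ and $v+\epsilon/2$. The values of $r$ at these two points then have ratio $1+O(\Omega/\epsilon)$. Since $\Omega\to0$ and $r$ is continuous and strictly increasing beyond $x_p$, the probability of this tends to zero. Thus $\min(v-a,b-v)\to0$ uniformly on $[v_p,1-\eta]$, where $[a,b]$ is the block containing $v$.

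If $H$ is the Hölder norm of $W$ of order $\frac13$, then (2.2) gives

$$\sqrt nD(v)\le2H\min(v-a,b-v)^{1/3}+o_P(1).$$

So $\sqrt nD\to0$ uniformly on $[v_p,1-\eta]$. On $[0,v_p]$, $\hat M$ is a convex polygon which lies below $M$ and meets it at every vertex, except possibly at $v_p$. Hence $0\le\underline M_{v_p}-\hat M\le D(v_p)$ there. It follows that $\sqrt nD-(W-\underline W_p)1_{[0,p]}\to0$ uniformly on $[0,1-\eta]$.

Put $h(w)=1/(1-w)$. By (2.3), uniformly for $p\le u\le1-\eta$,

$$\sqrt n\,[S(u)-\hat S(u)]=(1-u)\Big[\hat Y+\int_p^uh\,dW\Big]+o_P(1),\qquad\hat Y=J(h,[0,p]).$$

If $\hat Y$ is replaced by $Y=\int_0^ph\,dW$, the leading term becomes $B(u)$. Define

$$\Gamma(y)=E\ell\Big(\sup_{p\le u<1}(1-u)\Big|y+\int_p^uh\,dW\Big|\Big).$$

Since $\ell$ is lower semicontinuous, letting $\eta\downarrow0$ shows that the lower limit in the theorem is at least $E\Gamma(\hat Y)$.

Now let $p\to0$. The events $\{\sup_{u\le p}|B|>p^{1/4}\}$ and $\{\sup_{u\ge p}|B|\le p^{1/4}\}$ both have probability at most $Ce^{-c/\sqrt p}$. By the Schwarz inequality,

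$$E\Gamma(Y)=E\ell\Big(\sup_{u\ge p}|B|\Big)=E\ell(\|B\|)-O(p^4).$$

It remains to compare $E\Gamma(\hat Y)$ with $E\Gamma(Y)$.

As in (3.3), write $\hat Y=G+A_p$ and $Y=G+A_p'$. Here $G=\bar h_{[0,p]}W(p)$ is normal with variance $\tau^2\sim p$, and is independent of $A_p=A(h,[0,p])$ and of $A_p'$. The variable $A_p'$ is centered normal with variance $p^3/12+O(p^4)$. Since $1\le h'\le4$ on $[0,p]$, $A_p$ lies between $p^{3/2}$ and $4p^{3/2}$ times a copy of $A$. By (3.2),

$$EA_p^2-EA_p'^2\ge p^3/24-O(p^4).$$

The function $\bar\Gamma(a)=E\Gamma(G+a)$ is even and smooth. Differentiating the normal density gives $|\bar\Gamma^{(4)}(a)|\le Cp^{-2}e^{C|a|}$. By Taylor's formula,

$$E\Gamma(\hat Y)-E\Gamma(Y)=\tfrac12\bar\Gamma''(0)\,(EA_p^2-EA_p'^2)+O(p^4).$$

So it suffices to show that $\liminf_{p\to0}\bar\Gamma''(0)>0$.

Put $s_0=1/(1-p)$. A change of time gives $\Gamma(y)=\ell(0)+\int H_t(y)\,d\ell(t)$, where

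$$H_t(y)=P\{|y+W(s)|>t(s_0+s)\text{ for some }s\ge0\}.$$

Therefore

$$\bar\Gamma''(0)=\int\tau^{-4}\operatorname{Cov}(H_t(G),G^2)\,d\ell(t).$$

By Anderson's inequality [1], $H_t(y)$ increases with $|y|$, so the integrand is nonnegative. By Doob's formula for two linear boundaries [4],

$$1-H_t(y)=\sum_{j=-\infty}^\infty(-1)^j\exp(2jty-2j^2t^2s_0),\qquad|y|<ts_0.$$

Let $\mathcal K$ be Kolmogorov's distribution function, whose density is positive on $(0,\infty)$. For each fixed $t>0$, the series shows that $H_t(y)=H_t(0)+\frac12H_t''(0)y^2+O(y^4)$ uniformly in $p$, and that $H_t''(0)\to t\mathcal K'(t)$. Hence the integrand tends to $t\mathcal K'(t)$. By Fatou's lemma,

$$\liminf_{p\to0}\bar\Gamma''(0)\ge\int_{(0,\infty)}t\mathcal K'(t)\,d\ell(t)>0.\ \ ‖$$

The theorem concerns maximum likelihood only. We do not know whether some other estimator with values in the IFR class is asymptotically minimax over all of $\mathfrak F$.

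**6. Decreasing failure rate.** Let $F$ be continuous with support $[\alpha,\infty)$, where $\alpha$ is known, and let $r$ be decreasing. The estimator of [16], Section 6, is constant on each interval $(X_{i-1},X_i]$, where $X_0=\alpha$. It may be continued beyond $X_n$ in any way that keeps it decreasing.

THEOREM 6.1. *Theorems 4.1, 4.2 and 5.1 hold for this class and estimator, with the same constant $\kappa$ and for any such continuation. In Theorem 4.2, $F^*$ has failure rate 1 on $[0,\log2]$ and $\frac12$ thereafter, and the event at the median is $\sqrt n\,[\frac12-\hat F_n(\log2)]>t$. In Theorem 5.1, $F^p$ has failure rate $1/[1+(x-x_p)_+]$ on $[0,\infty)$.*

PROOF. Take $N$ right-continuous and $Q=1-F_n(x)$. In place of (2.1) we have

$$n\int_\alpha^{X_j}\hat r_n(1-F_n)\,dx\ge j,$$

with equality at the knots. The slope $\hat r_n/r-1$ now increases on each block. Thus $-\hat M$ is concave on each block, lies below $-M$, and meets it at the ends. Consequently (2.2) and the inequality in (2.4) hold for $-M$, $-\hat M$ and $-D$, while (2.3), (2.5) and the equality in (2.4) are unchanged. The proofs of Sections 4 and 5 therefore apply with $-W$ in place of $W$ and the sign of $\hat F_n-F$ reversed, apart from two details.

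First, the error beyond $X_n$ is at most $\max\{S(T),\hat S(T)\}$. Since now $Q(T)=0$, this is covered by the bounds already obtained for $|S-Q|$ and $|\hat S-Q|$.

Second, in the lower bound of Theorem 4.2 the slopes of $-\hat M$ to the left and right of $v_0$ are $1-\rho$ and $1-2\rho$. The first is at least $\frac13$ if $\rho\le\frac23$, and the second is at most $-\frac13$ otherwise. So (c) applies as before.‖
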